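\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Safe Feature Pruning\\ for Sparse High-Order Interaction Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A LASSO model with high-order interactions can have far too many features to examine one at a time. The \emph{safe feature pruning (SFP)} theorem of Nakagawa, Suzumura, Karasuyama, Tsuda and Takeuchi discards a whole subtree of such features by a test at its root. Its proof starts from a two-branch formula for the maximum of a linear function over a ball cut by a half-space, and the argument that selects a branch for binary covariates is omitted. In this paper, we give a short self-contained proof that needs no dual problem, no constrained maximization and no selection of a branch. The key point is that each of the four quantities in the rule is a valid bound by itself: all four are instances of one inequality, which follows from coordinatewise optimality and Cauchy--Schwarz. As a result, the refinement stated for binary covariates holds for all covariates in $[0,1]$, with no side condition. The original statement contains a misprinted coefficient. We prove the whole theorem with the coefficient used in the original proof. With the misprinted coefficient, we show that the general rule is still true and that the binary refinement is false.
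\end{abstract}

\section{Introduction}
\label{sec:intro}

The LASSO \cite{Tibshirani96} typically gives nonzero coefficients to only a few features, which are called \emph{active}. \emph{Safe feature screening} \cite{ElGhaoui12} takes advantage of this sparsity by certifying, before training, that certain features will not be active. When the features are all products of at most $r$ out of $d$ covariates, however, there are $D = \sum_{k=1}^r \binom{d}{k}$ of them, and even one test per feature may be too expensive.

Nakagawa et al.\ \cite{Nakagawa15} addressed this difficulty for the problem
\begin{align}
 \label{eq:lasso}
 \min_{\bm\beta \in \RR^D} ~ \frac12 \|\bm y - \bm X \bm\beta\|_2^2 + \lambda \|\bm\beta\|_1,
\end{align}
where $\bm y \in \RR^n$ is the response, the columns of $\bm X \in \RR^{n \times D}$ are the interaction features, and $\lambda > 0$. They arrange the features in a tree and compute four numbers $P_1, P_2, M_1, M_2$ at a node. Their main theorem uses these numbers to certify that no descendant of the node is active.

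The proof in \cite{Nakagawa15} rests on the screening bound of Liu et al.\ \cite{Liu14}, which has two branches. The numbers $P_1, M_1$ control one branch, and $P_2, M_2$ control the other. Different descendants may fall in different branches, so the general rule uses $\max\{P_1,P_2\}$ and $\max\{M_1,M_2\}$. For binary covariates, a further test is meant to exclude the first branch; its justification is omitted there.

Our observation is that the branches are unnecessary. Each of the four numbers is a bound for \emph{every} descendant, and this can be read off from the optimality conditions of \eqref{eq:lasso} in a few lines. All cases of the theorem then follow at once.

\section{LASSO with interaction features}
\label{sec:setup}

\subsection{Problem setup}

Write $[n] := \{1,\ldots,n\}$. Instance $i \in [n]$ has covariates $z^i_1,\ldots,z^i_d \in [0,1]$. Feature $j \in [D]$ is a product of at most $r$ distinct covariates, and $\bm x_j = (x^1_j,\ldots,x^n_j)^\top$ is the corresponding column of $\bm X$. We write $\bm\beta^*(\lambda)$ for an arbitrary minimizer of \eqref{eq:lasso}; uniqueness is not assumed. We put $\lambda_{\max} := \max_{j \in [D]} |\bm x_j^\top \bm y|$. For a vector $\bm v$, let $[\bm v]_+$ have entries $\max\{v_i,0\}$.

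\subsection{Preliminaries and basic idea}

\paragraph{Optimality conditions}
The only fact about the LASSO that we use is the following standard one.

\begin{lemm}
 \label{lemm:opt}
 Let $\bm\beta$ minimize \eqref{eq:lasso}, and let $\bm\theta := (\bm y - \bm X\bm\beta)/\lambda$. Then $|\bm x_k^\top \bm\theta| \le 1$ for all $k \in [D]$, and $\bm x_k^\top \bm\theta = \sign \beta_k$ whenever $\beta_k \neq 0$.
\end{lemm}

\begin{proof}
 Adding $\varepsilon$ to $\beta_k$ cannot decrease the objective, so
 $\varepsilon\, \bm x_k^\top \bm\theta \le |\beta_k + \varepsilon| - |\beta_k| + \varepsilon^2 \|\bm x_k\|_2^2/(2\lambda)$.
 Divide by $|\varepsilon|$ and let $\varepsilon \to 0$ from each side.
\end{proof}

\paragraph{Tree structure}
The features are the nodes of a tree in which a child is its parent multiplied by one more covariate. Let $De(j)$ be the set of descendants of node $j$. As the covariates lie in $[0,1]$,
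\begin{align}
 \label{eq:mono}
 0 \le x^i_{j'} \le x^i_j \qquad \text{for all } i \in [n] \text{ and } j' \in De(j) \cup \{j\}.
\end{align}

\paragraph{Basic idea}
Take two solutions of \eqref{eq:lasso}, an old one and a new one, and divide the fit and the residual of each by its $\lambda$. Let $\bm p$ be the change in the residual, and let $\bm q$ be the new fit minus any nonnegative multiple of the old fit. Lemma~\ref{lemm:opt} gives $\bm p^\top \bm q \ge 0$, that is, $\|\bm p - \bm q\|_2 \le \|\bm p + \bm q\|_2$. The right side can be computed from the old solution, and the left side is twice the distance from the new residual to a known point. One choice of the multiple yields $P_1, M_1$, and another yields $P_2, M_2$.

\subsection{Related works}

The balls obtained in this way, given in \eqref{eq:ball} below, are not new. The one behind $P_1, M_1$ appears in Liu et al.\ \cite{Liu14}, and their two variational inequalities are the ones in \eqref{eq:signs}. The one behind $P_2, M_2$ is, below $\lambda_{\max}$, the enhanced dual polytope projection (EDPP) ball of Wang, Wonka and Ye \cite{Wang15}. This is the closest earlier result, and we take from it the idea of a free nonnegative multiple. Malti and Herzet \cite{Malti16} generalized that ball, and Tran et al.\ \cite{Tran23} placed all of these balls in a common framework based on Fenchel duality. Yamada and Yamada \cite{Yamada21} noted that the EDPP ball is the smallest ball containing the region of \cite{Liu14}. Half-spaces are obtained directly from a primal vector in \cite{Yamada21,Tran22}. The passage from $\bm p^\top \bm q \ge 0$ to $\|\bm p - \bm q\|_2 \le \|\bm p + \bm q\|_2$ is Minty's classical device for monotone operators \cite{Minty62}.

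Our use of \eqref{eq:mono} is the same as in \cite{Nakagawa15}, and bounds of this kind occur earlier in itemset boosting \cite{Saigo07}. Safe pattern pruning \cite{Nakagawa16,Yoshida23} combines such a bound with a duality-gap ball, which leads to a different rule.

A second proof of the SFP theorem can therefore be assembled from the literature, once $P_2$ and $M_2$ are recognized as bounds over the EDPP ball, although we know of no place where this is done. That route derives the dual problem, identifies its solution with a projection, uses the invariance of projections along rays and their firm nonexpansiveness, and determines the sign of an inner product by a separate argument \cite{Wang15}. In our proof, two applications of Lemma~\ref{lemm:opt} and three vector identities replace these steps. None of the results cited above is used as an input.

\section{Safe feature pruning without case distinctions}
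\label{sec:main}

We now state the theorem. Fix $0 < \lambda_t < \lambda_{t-1} \le \lambda_{\max}$, and suppose that $\bm\beta^*(\lambda_{t-1})$ is known. Define
\begin{align*}
 \bm a := \frac{\bm X \bm\beta^*(\lambda_{t-1})}{\lambda_{t-1}}, \quad
 \bm b := \Bigl(\frac{1}{\lambda_t} - \frac{1}{\lambda_{t-1}}\Bigr) \bm y + \bm a, \quad
 \bm c := \Bigl(\frac{1}{\lambda_t} + \frac{1}{\lambda_{t-1}}\Bigr) \bm y - \bm a, \quad
 \bm d := \bm c - \tau \bm a,
\end{align*}
where $\tau := \bm a^\top \bm b / \|\bm a\|_2^2$, and $\tau := 0$ if $\bm a = \bm 0$. For a node $j$, define
\begin{align*}
 P_1 &:= \tfrac12 \bigl( \|\bm x_j\|_2 \|\bm b\|_2 + \bm x_j^\top [\bm c]_+ \bigr), &
 P_2 &:= \tfrac12 \bigl( \|\bm x_j\|_2 \|\bm b - \tau \bm a\|_2 + \bm x_j^\top [\bm d]_+ \bigr), \\
 M_1 &:= \tfrac12 \bigl( \|\bm x_j\|_2 \|\bm b\|_2 + \bm x_j^\top [-\bm c]_+ \bigr), &
 M_2 &:= \tfrac12 \bigl( \|\bm x_j\|_2 \|\bm b - \tau \bm a\|_2 + \bm x_j^\top [-\bm d]_+ \bigr).
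\end{align*}

\begin{theo}[safe feature pruning]
 \label{theo:main}
 For every node $j$ and every choice of $U_j^+ \in \{P_1,P_2\}$ and $U_j^- \in \{M_1,M_2\}$,
 \begin{align}
  \label{eq:rule}
  \max\{U_j^+, U_j^-\} < 1
  \quad\Longrightarrow\quad
  \beta^*_{j'}(\lambda_t) = 0 \quad \text{for all } j' \in De(j) \cup \{j\}.
 \end{align}
\end{theo}

Appendix~\ref{app:proof} contains the proof. The theorem in \cite[\S3]{Nakagawa15} asserts \eqref{eq:rule}, for $\bm x_j \ne \bm 0$ and $j' \in De(j)$, with the following three choices.
\begin{itemize}
 \item[(R1)] If $\lambda_{t-1} = \lambda_{\max}$, take $U_j^+ = P_1$ and $U_j^- = M_1$.
 \item[(R2)] If $\lambda_{t-1} < \lambda_{\max}$, take $U_j^+ = \max\{P_1,P_2\}$ and $U_j^- = \max\{M_1,M_2\}$.
 \item[(R3)] For binary covariates, modify (R2) by taking $U_j^+ = P_2$ if $\bm x_j^\top [-\bm a]_+ < \bm a^\top \bm b/\|\bm b\|_2^2$, and $U_j^- = M_2$ if $\bm x_j^\top [\bm a]_+ < \bm a^\top \bm b/\|\bm b\|_2^2$.
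\end{itemize}
All three are special cases of Theorem~\ref{theo:main}. In fact one may always take $U_j^+ = \min\{P_1,P_2\}$ and $U_j^- = \min\{M_1,M_2\}$.

\paragraph{A misprint in the original statement}
Our $\bm c$ is the vector used in the original proof \cite[Appendix~A]{Nakagawa15}, namely $\bm y/\lambda_t$ plus the scaled residual at $\lambda_{t-1}$. The statement in \cite[\S3]{Nakagawa15} prints instead
\begin{align*}
 \tilde{\bm c} := \Bigl(\frac{1}{\lambda_t} + \frac{1}{\lambda_{t-1}}\Bigr) \bm y - \frac{\lambda_{t-1}}{\lambda_t} \bm a .
\end{align*}
We settle this reading as well, using a tilde to mark quantities computed from $\tilde{\bm c}$ in place of $\bm c$. Rules (R1) and (R2) remain true, by the same inequality that proves Theorem~\ref{theo:main} (Appendix~\ref{app:printed}). Rule (R3) becomes false (\S\ref{subsec:counter}), so for that rule the correction is necessary.

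\section{Examples}
\label{sec:examples}

Both examples have $d = r = 2$ and $\lambda_{\max} = 1$. Features $1$, $2$ and $3$ are $z_1$, $z_2$ and $z_1z_2$. We apply the rule at node $j = 1$, whose only descendant is feature $3$.

\subsection{The free choice can prune more}

Let $n = 1$, $y = 1$ and $(z_1,z_2) = (1/2,1)$. For $0 < \lambda < 1$ the solution is $\bm\beta^*(\lambda) = (0,1-\lambda,0)^\top$. With $\lambda_{t-1} = 1/2$ and $\lambda_t = 1/4$, we get $(\bm a,\bm b,\bm c,\bm d) = (1,3,5,2)$ and $\tau = 3$. Hence $P_1 = 2$, $P_2 = 1/2$ and $M_2 = 0$. Theorem~\ref{theo:main} prunes the node, whereas (R2) does not.

\subsection{The misprinted binary rule is unsafe}
\label{subsec:counter}

Let $n = 3$, $\bm x_1 = (1,1,0)^\top$, $\bm x_2 = (1,0,1)^\top$ and $\bm y = \bm x_3 = (1,0,0)^\top$. With $w := \beta_1+\beta_2+\beta_3$, the objective in \eqref{eq:lasso} is at least
\begin{align*}
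 \tfrac12 (1-w)^2 + \lambda |w| + \tfrac12(\beta_1^2+\beta_2^2),
\end{align*}
with equality when $\beta_1 = \beta_2 = 0$. For $0 < \lambda < 1$, the unique solution is therefore $\bm\beta^*(\lambda) = (0,0,1-\lambda)^\top$. Take $\lambda_{t-1} = 2/3$ and $\lambda_t = 1/2$. Then
\begin{align*}
 \bm a = \tfrac12 \bm y, \quad \bm b = \bm y, \quad \tau = 2, \quad
 \tilde{\bm c} = \tfrac{17}{6} \bm y, \quad \tilde{\bm d} = \tfrac{11}{6} \bm y, \qquad
 \tilde P_2 = \tfrac{11}{12}, \quad \tilde M_1 = \tfrac{1}{\sqrt2}, \quad \tilde M_2 = 0 .
\end{align*}
The first test in (R3) reads $0 < 1/2$, so it selects $\tilde P_2 < 1$. Both $\tilde M_1$ and $\tilde M_2$ are also less than $1$. The misprinted rule thus discards feature $3$, although $\beta_3^*(\lambda_t) = 1/2$. With $\bm c = 3\bm y$ we get $P_1 > P_2 = 1$, and the feature is kept.

\section{Conclusion}

The SFP theorem follows from the sign of one inner product, Cauchy--Schwarz, and the monotonicity of the features along the tree. The two-branch screening formula, the separate treatment of $\lambda_{\max}$ and the tests for binary covariates can all be dropped. The resulting rule prunes every node that the original rule, with its misprint corrected, prunes, and sometimes more.

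\appendix

\section{Proof of Theorem~\ref{theo:main}}
\label{app:proof}

\begin{proof}
Let $\bm\beta := \bm\beta^*(\lambda_{t-1})$ and $\kappa := \lambda_{t-1}/\lambda_t > 1$. Denote the new scaled fit and the two scaled residuals by
\begin{align*}
 \bm a' := \bm X \bm\beta^*(\lambda_t)/\lambda_t, \qquad
 \bm\theta := \bm y/\lambda_{t-1} - \bm a, \qquad
 \bm\theta' := \bm y/\lambda_t - \bm a'.
\end{align*}
Thus $\bm b = \bm y/\lambda_t - \bm\theta$ and $\bm c = \bm y/\lambda_t + \bm\theta$.

Lemma~\ref{lemm:opt}, applied to both solutions, gives $(\bm X\bm\beta)^\top \bm\theta' \le \|\bm\beta\|_1 = (\bm X\bm\beta)^\top \bm\theta$, and likewise with the two solutions exchanged. Hence
\begin{align}
 \label{eq:signs}
 \bm a^\top (\bm\theta' - \bm\theta) \le 0 \le (\bm a')^\top (\bm\theta' - \bm\theta)
 \qquad \text{and} \qquad
 \bm a^\top \bm\theta \ge 0 .
\end{align}
For any $s \ge 0$, the vectors $\bm p := \bm\theta' - \bm\theta$ and $\bm q := \bm a' - s\bm a$ therefore satisfy $\bm p^\top \bm q \ge 0$, and so $\|\bm p - \bm q\|_2 \le \|\bm p + \bm q\|_2$. Since $\bm a' = \bm y/\lambda_t - \bm\theta'$, this reads
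\begin{align}
 \label{eq:ball}
 \|2\bm\theta' - (\bm c - s\bm a)\|_2 \le \|\bm b - s\bm a\|_2 .
\end{align}
Let $j' \in De(j) \cup \{j\}$. By Cauchy--Schwarz and then \eqref{eq:mono}, for either sign,
\begin{align}
 \label{eq:key}
 \pm 2\, \bm x_{j'}^\top \bm\theta'
 ~\le~ \|\bm x_{j'}\|_2 \|\bm b - s\bm a\|_2 \pm \bm x_{j'}^\top (\bm c - s\bm a)
 ~\le~ \|\bm x_j\|_2 \|\bm b - s\bm a\|_2 + \bm x_j^\top [\pm(\bm c - s\bm a)]_+ .
\end{align}
We may take $s = 0$. We may also take $s = \tau$, because $\bm b = (\kappa-1)\bm\theta + \kappa\bm a$ and $\bm a^\top \bm\theta \ge 0$ give $\bm a^\top \bm b \ge 0$. These two choices yield
\begin{align*}
 \bm x_{j'}^\top \bm\theta' \le \min\{P_1,P_2\} \le U_j^+,
 \qquad
 -\bm x_{j'}^\top \bm\theta' \le \min\{M_1,M_2\} \le U_j^- .
\end{align*}
If $\max\{U_j^+,U_j^-\} < 1$, then $|\bm x_{j'}^\top \bm\theta'| < 1$, and Lemma~\ref{lemm:opt} gives $\beta^*_{j'}(\lambda_t) = 0$.
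\end{proof}

\section{Proof of rules (R1) and (R2) as printed}
\label{app:printed}

\begin{proof}
Take $s = \kappa - 1$ in \eqref{eq:key}. Then $\bm c - s\bm a = \tilde{\bm c}$. Since $\bm a^\top \bm\theta \ge 0$ and $\kappa > 1$,
\begin{align*}
 \|\bm b - s\bm a\|_2 = \|(\kappa-1)\bm\theta + \bm a\|_2 \le \|(\kappa-1)\bm\theta + \kappa\bm a\|_2 = \|\bm b\|_2 .
\end{align*}
Hence $\bm x_{j'}^\top \bm\theta' \le \tilde P_1$ and $-\bm x_{j'}^\top \bm\theta' \le \tilde M_1$. Both (R1) and (R2) have $\tilde U_j^+ \ge \tilde P_1$ and $\tilde U_j^- \ge \tilde M_1$, so Lemma~\ref{lemm:opt} gives the conclusion as before.
\end{proof}

\end{document}
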